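# Minimax-Optimal Partial Variance Reduction under Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\alpha$-SVRG algorithm interpolates between SGD and SVRG, and it has been argued that it is faster than both when the gradient noise at the optimum is moderate. We determine when such an advantage is possible. For a strongly convex average of $N$ smooth, possibly nonconvex losses, we characterize the minimax number of gradient queries over all randomized algorithms, up to one logarithmic factor. The answer depends on $N$, the condition number $\kappa$, the noise $\sigma^2$ at the optimum, and the Lipschitz constant of the Hessians. When the Hessians vary slowly, a new regime appears between the $\sigma^2/T$ rate of SGD and the linear rate of accelerated SVRG: the optimal error after $T$ queries scales as $N^3\sigma^2/T^4$. It is attained by $\alpha$-SVRG with momentum and a penalty on its own gradient noise, with $1-\alpha$ of order $(N/T)^2$. At small noise, the same method lowers the cost from $\min\{\kappa^2,N^{3/4}\sqrt\kappa\}$ to $\min\{\kappa,\sqrt{N\kappa}\}$. No predetermined schedule for plain $\alpha$-SVRG achieves either gain.

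## I. Introduction

We study the finite-sum problem
$$
w^o=\arg\min_{w\in\mathbb R^M}J(w),\qquad J(w)=\frac1N\sum_{n=1}^NQ_n(w),\tag{1}
$$
where the risk $J$ is strongly convex and the losses $Q_n$ are smooth but need not be convex.

Given a snapshot $\bar w$, the $\alpha$-SVRG algorithm of Yin et al. [1] draws a uniform index $n$ and updates
$$
w\leftarrow w-\mu\big(\nabla Q_n(w)-\alpha\nabla Q_n(\bar w)+\alpha\nabla J(\bar w)\big).\tag{2}
$$
This is SGD for $\alpha=0$ and SVRG [2] for $\alpha=1$. Xiao, Park and Vlaski [3] analyzed (2) in terms of the gradient noise $\sigma^2$ at $w^o$. They argued that $\alpha$ should grow with $\sigma^2$, and that an intermediate value can beat both endpoints. Their argument compares upper bounds. It leaves open whether there is a range of noise levels in which neither SGD nor full variance reduction is optimal.

For convex losses, noise-dependent rates are given in [4], [5], and optimal finite-sum rates in [6]–[8]. For nonconvex losses, SGD pays $\kappa^2$ even when $\sigma=0$. The instance-dependent method of [9] likewise uses a number of samples quadratic in the multiplicative noise. Katyusha X [10] pays $N+N^{3/4}\sqrt\kappa$ regardless of $\sigma$. This is optimal for linear-span methods under averaged smoothness [11]. Under individual smoothness, lower bounds for nonconvex and Polyak–Łojasiewicz risks appear in [12], and the optimality of Katyusha X is listed as open in [13]. Our lower bound reduces to that noise-independent statement for large $\sigma$. Our main subject is what happens for smaller $\sigma$.

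We find the minimax complexity at every noise level and every degree of Hessian smoothness. For quadratic and nearly quadratic losses, it can be polynomially smaller than the complexities of both SGD and Katyusha X. The optimal method also descends along the squared norm of the random part of (2). A direction with large multiplicative noise then acquires large curvature, which stabilizes the iteration. The resulting bias is proportional to $(1-\alpha)\sigma^2$, and the cost of acceleration grows as $\alpha\to1$. Balancing the two gives a fractional $\alpha$.

Several ingredients come from earlier work.

- For quadratics and $\alpha=0$, our inner step is the unnormalized, same-sample form of sharpness-aware minimization [14], [15]. It also resembles Baird's residual algorithms [16]. To our knowledge, existing analyses [15], [17] do not improve on the condition-number dependence of SGD.
- Geometric epoch lengths come from [4], momentum between epochs from [10], and the proximal term from [18].
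- The lower bounds use Nesterov's chain [19], the block construction of [8], and random-rotation arguments in the spirit of [13], [20]. They also use the polynomial method of [21].

## II. Preliminaries

Throughout, $c$ and $C$ denote positive universal constants whose values may change from line to line. We write $\|v\|_A^2=v^\top Av$.

### A. Regularity Conditions

**Assumption 1 (Smoothness).** Every $\nabla Q_n$ is $\delta$-Lipschitz. Every $\nabla^2Q_n$ is $\beta$-Lipschitz in operator norm, where $\beta\in[0,\infty]$.

The case $\beta=0$ means quadratic losses. The case $\beta=\infty$ imposes no condition on second derivatives, as in [3].

**Assumption 2 (Strong convexity).** The function $J(w)-\frac\nu2\|w\|^2$ is convex.

**Assumption 3 (Noise and initialization).** We have $\frac1N\sum_n\|\nabla Q_n(w^o)\|^2\le\sigma^2$ and $\|w^o\|\le R$.

We put $\kappa=\delta/\nu$ and assume $\kappa\ge32$.

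Known unequal constants $\delta_n>0$ with mean square $\delta^2$, as in [3], reduce to this setting. Replace $Q_n$ by $k_n=\lceil\delta_n/\delta\rceil$ copies of $N'Q_n/(Nk_n)$, where $N'=\sum_nk_n$. This preserves $J$ and at most doubles $N$, $\delta$, $\beta$ and $\sigma$.

### B. Query Complexity

A query $(n,w)$ returns $Q_n(w)$ and $\nabla Q_n(w)$. Algorithms know the parameters above and may be randomized and fully adaptive. For $0<\epsilon\le R^2/64$, let $T^o$ be the infimum of all $T$ for which some algorithm achieves $\mathbb E\|\hat w-w^o\|^2\le\epsilon$ with at most $T$ expected queries, on every admissible problem in every dimension.

Define
$$
s=\frac{\sigma^2}{\nu^2\epsilon},\qquad \zeta=\min\{3\beta R,\delta\},\qquad S_0=\kappa+\frac{\kappa^2}N+\frac{\zeta^2}{\nu^2},\qquad S=S_0+s,
$$
and
$$
\Phi(X)=\min\{X,\;N^{3/4}X^{1/4}\}.
$$
The function $\Phi$ is increasing, concave and subadditive. Up to universal constants,
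$$
\Phi(\kappa+\kappa^2/N)\asymp\min\{\kappa,\sqrt{N\kappa}\},\qquad \Phi(N+\kappa^2)\asymp N+N^{3/4}\sqrt\kappa.\tag{3}
$$

### C. Benchmarks

SGD reaches accuracy $\epsilon$ in $O((\kappa^2+s)\log(R^2/\epsilon))$ queries [3, Cor. 1].

For $\delta$-smooth losses with a $\nu$-strongly convex average, Katyusha X reduces the expected excess risk by any factor $A\ge2$ in $O((N+N^{3/4}\sqrt\kappa)\log A)$ queries [10, Thm. 1]. Hence
$$
T^o\le C\,(N+N^{3/4}\sqrt\kappa)\log(\kappa R^2/\epsilon).\tag{4}
$$
Up to the logarithm, the better of these two methods costs
$$
\min\{\kappa^2+s,\;N+N^{3/4}\sqrt\kappa\}.\tag{5}
$$

## III. Convergence and Optimality of Noise-Penalized $\alpha$-SVRG

This section states the algorithm and the results. The proofs are in Section IV.

Set $A_n=\nabla^2Q_n(0)$ if $3\beta R<\delta$, and $A_n=0$ otherwise. In both cases $\|A_n\|\le\delta$, and
$$
w\mapsto\nabla Q_n(w)-A_nw\quad\text{is $\zeta$-Lipschitz on }\{\|w\|\le3R\}.\tag{6}
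$$
Products with $A_n$ are computed from differences of gradients (Section IV-C).

Fix $\alpha\in[0,1)$ and a penalty weight $\rho>0$. Write
$$
\theta=1-\alpha,\qquad\tau=\theta\rho,\qquad\gamma=\sqrt{\theta/2}.
$$
The search direction is
$$
\begin{aligned}
g_n(w)={}&\nabla Q_n(w)-\alpha\nabla Q_n(\bar w)+\alpha\nabla J(\bar w)\\
&+\rho A_n\big[\theta\nabla Q_n(w)+\alpha A_n(w-\bar w)\big]+\frac{\alpha\nu}\theta(w-\bar w).
\end{aligned}\tag{7}
$$
The first line is the direction in (2). For quadratic losses, the term containing $\rho$ is exactly the gradient of $\frac\rho2\|\nabla Q_n(w)-\alpha\nabla Q_n(\bar w)\|^2$.

**Algorithm.** Let $\Pi$ be the projection onto $\{\|w\|\le R\}$, and choose $\hat w_0=\bar w_0$ in this ball. Epoch $k=0,1,\dots$ consists of three steps.

1. Set $\bar w=w_0=\bar w_k$. If $\alpha>0$, compute $\nabla J(\bar w)$.
2. Iterate $w_{i+1}=\Pi(w_i-\mu g_{n_i}(w_i))$ with independent uniform indices. After each iteration, stop with probability $1/m$. Call the last iterate $\hat w_{k+1}$.
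3. Set $\bar w_{k+1}=\hat w_{k+1}+\frac{1-\gamma}{1+\gamma}(\hat w_{k+1}-\hat w_k)$.

All iterates and snapshots have norm at most $3R$.

The analysis uses a norm adapted to the noise. Define
$$
V=\frac1N\sum_nA_n^2,\qquad B=\nu I+\tau V,
$$
$$
F(w)=J(w)-J(w^o)+\frac\tau2\|w-w^o\|_V^2,\qquad h(w)=F(w)+\frac\alpha{2\theta}\|w-\bar w\|_B^2.
$$
The function $F$ is $1$-strongly convex in the $B$-norm, and its minimum value $0$ is attained at $w^o$. Therefore
$$
F(w)\ge\tfrac12\|w-w^o\|_B^2.\tag{8}
$$

**Lemma 1 (Gradient noise).** Suppose $\rho\delta\le1$, $\tau\zeta^2\le\nu$ and $\|w\|,\|\bar w\|\le3R$. Then $\mathbb E\,g_n(w)=\nabla h(w)+b(w)$, where
$$
|\langle b(w),v\rangle|\le\sqrt\tau\,\big(\sigma+\zeta\|w-w^o\|\big)\|v\|_B\quad\text{for all }v.\tag{9}
$$
Moreover,
$$
\tau\,\mathbb E\|g_n(w)-\mathbb E\,g_n(w)\|^2\le20\big(\theta^2\tau\sigma^2+\theta^2\|w-w^o\|_B^2+\alpha^2\|w-\bar w\|_B^2\big).\tag{10}
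$$

**Theorem 1 (Convergence).** Suppose that
$$
\rho\le\min\Big\{\frac1\delta,\ \frac\theta\nu,\ \frac{\nu}{2^{10}\theta\zeta^2}\Big\},\qquad\mu=2^{-10}\rho,\qquad m\ge\frac\theta{\mu\nu},\tag{11}
$$
where the third bound on $\rho$ is void if $\zeta=0$. Then
$$
\mathbb E\,F(\hat w_k)\le2(1-\gamma/2)^kF(\hat w_0)+66\,\tau\sigma^2.\tag{12}
$$
In particular, for $\hat w_0=0$,
$$
\mathbb E\|\hat w_k-w^o\|^2\le4\kappa R^2\Big(1-\sqrt{\tfrac{1-\alpha}8}\Big)^k+\frac{132\,(1-\alpha)\rho\sigma^2}\nu.
$$

The error floor has the same form, $(1-\alpha)\mu\sigma^2/\nu$, as in [3, Thm. 3]. For quadratics, however, the learning rate may now be of order $1/\delta$ instead of $\nu/\delta^2$.

For $X\ge S_0$, put $N_X=\min\{N,X\}$ and consider the tuning
$$
\alpha=1-\sqrt{N_X/X},\qquad\rho=\frac{2^{-10}}{\nu\sqrt{N_XX}},\qquad m=2^{20}N_X.\tag{13}
$$

**Corollary 1 (Query complexity).** For every budget $T\ge C\Phi(S_0)$, the algorithm can be run in stages with $X=S_0,2S_0,4S_0,\dots$ so that it uses at most $T$ expected queries and
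$$
\mathbb E\|\hat w-w^o\|^2\le C\kappa R^2e^{-cT/\Phi(S_0)}+C\,\frac{\sigma^2}{\nu^2}\min\Big\{\frac1T,\frac{N^3}{T^4}\Big\}.\tag{14}
$$
The schedule does not depend on $\sigma$. Consequently,
$$
T^o\le C\big[\Phi(S_0)\log(\kappa R^2/\epsilon)+\Phi(s)\big].\tag{15}
$$

If success with constant probability suffices, any finite $\beta$ affects only an initial phase.

**Corollary 2 (Arbitrary Lipschitz Hessians).** Let $\beta<\infty$, $r=\min\{R,\nu\sqrt\kappa/\beta\}$ and $\epsilon\le r^2$. One can obtain $\|\hat w-w^o\|^2\le\epsilon$ with probability at least $0.9$, using
$$
O\Big(\Phi(S_0)\log\frac{\kappa R^2}{r^2}+\min\{\kappa,\sqrt{N\kappa}\}\log\frac{\kappa r^2}\epsilon+\Phi(s)\Big)
$$
queries in expectation.

**Theorem 2 (Minimax complexity).** Let
$$
\Lambda=\min\big\{S,\ \ N^{3/4}S^{1/4},\ \ N+N^{3/4}\sqrt\kappa\big\}.
$$
For all $N\ge1$, $\sigma\ge0$ and $\beta\in[0,\infty]$,
$$
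c\Big[\Lambda+\min\{\kappa,\sqrt{N\kappa}\}\log\frac{R^2}\epsilon\Big]\ \le\ T^o\ \le\ C\Lambda\log\frac{\kappa R^2}\epsilon.\tag{16}
$$
If $\beta=0$, $s\le N+\kappa^2$ and $\epsilon\le R^2/\kappa$, then, up to universal constants,
$$
T^o\asymp\min\{\kappa,\sqrt{N\kappa}\}\log\frac{R^2}\epsilon+\min\{s,\ N^{3/4}s^{1/4}\}.\tag{17}
$$

The gain over (5) cannot be recovered by a sharper analysis of existing methods. To state this precisely, call a method a *linear fresh-sample method* if it has the following form.

- In each round, it either evaluates $\nabla J$ at one point, at cost $N$, or draws a new uniform index $n$ and evaluates $\nabla Q_n$ at one or more points.
- All evaluation points and the output are linear combinations of gradients from earlier rounds.
- The sequence of rounds and the coefficients may be random and may depend on the class parameters. They are independent of the indices and of the losses.

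This class contains SGD, SVRG and Katyusha X started at $0$. It also contains (2) with any predetermined schedule of $\alpha$, learning rates, momentum and snapshots. Direction (7) is outside the class, since it applies $A_n$ to a gradient of the same sample.

**Theorem 3 (Limit of plain $\alpha$-SVRG).** Let $N\ge2$. Suppose a linear fresh-sample method has mean-square error at most $\epsilon$ on all admissible one-dimensional problems with $\sigma=\beta=0$. Then its expected cost is at least
$$
c\,\min\{\kappa^2,\ N^{3/4}\sqrt\kappa\}\log(R^2/\epsilon).
$$

Theorem 2 also forces a cost of at least $c\min\{s,N\}$. Hence no linear fresh-sample method improves on (5) by more than a constant factor.

### A. Take-Away

Up to a logarithm, the following choices are minimax optimal.

| Range | Method | Queries |
|---|---|---|
| $S\le N$ | (7) with $\alpha=0$ | $S$ |
| $N<S<N+\kappa^2$ | (7) with $1-\alpha\asymp\sqrt{N/S}$ | $N^{3/4}S^{1/4}$ |
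| $S\ge N+\kappa^2$ | Katyusha X ($\alpha=1$) | $N+N^{3/4}\sqrt\kappa$ |

In the middle range, when noise dominates $S$, the rule reads
$$
1-\alpha\asymp\frac{\nu\sqrt{N\epsilon}}\sigma .
$$
This gives a quantitative form of the advice in [3] to increase $\alpha$ with the noise. For $N\le S\le\kappa^2$, the gain over every linear fresh-sample method is at least of order $(\kappa^2/S)^{1/4}$, up to the logarithm.

The theorem also identifies two cases in which no polynomial gain is possible.

- If $\beta R\ge\delta$, then $S\asymp\kappa^2+s$, and $\Lambda$ has the order of (5).
- If every loss is convex, the convex "blocks" and "means" instances of Section IV-E give a lower bound of order $\min\{\kappa+s,\,N+\sqrt{N\kappa}\}$. SGD and Katyusha already match this up to logarithms [5], [6].

In particular, the advantage observed on linear regression in [3] is not a polynomial worst-case effect.

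## IV. Proofs

### A. Proof of Lemma 1

Write $\tilde w=w-w^o$ and $r_n=\nabla Q_n(w)-A_n\tilde w$. By (6) and Assumption 3,
$$
(\mathbb E\|r_n\|^2)^{1/2}\le\sigma+\zeta\|\tilde w\|.
$$
We have $\nabla h(w)=\nabla J(w)+\tau V\tilde w+\frac\alpha\theta B(w-\bar w)$. Averaging (7) therefore gives $b(w)=\tau\,\mathbb E A_nr_n$. Thus $\langle b(w),v\rangle=\tau\,\mathbb E\langle r_n,A_nv\rangle$, and (9) follows from Cauchy–Schwarz and $\tau V\preceq B$.

The part of (7) that depends on $n$ equals
$$
(I+\rho A_n)\big[\theta\nabla Q_n(w)+\alpha A_n(w-\bar w)\big]+\alpha\big[\nabla Q_n(w)-\nabla Q_n(\bar w)-A_n(w-\bar w)\big].
$$
Since $\|I+\rho A_n\|\le2$, its root mean square is at most
$$
2\theta\big(\sigma+\zeta\|\tilde w\|+\|\tilde w\|_V\big)+2\alpha\big(\zeta\|w-\bar w\|+\|w-\bar w\|_V\big).
$$
The condition $\tau\zeta^2\le\nu$ gives $\sqrt\tau(\zeta\|v\|+\|v\|_V)\le\sqrt2\|v\|_B$ for all $v$. Multiply the last display by $\sqrt\tau$ and apply Cauchy–Schwarz with coefficients $(2,2\sqrt2,2\sqrt2)$. This proves (10). ∎

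### B. Proof of Theorem 1

Condition on the start of an epoch, and fix $u$ with $\|u\|\le R$. Put $p=1/m$. By (11), $p\le1/2$ and $p/\mu\le\nu/\theta$.

*Step 1: one iteration.* Let $w'=\Pi(w-\mu g)$, where $g=\nabla h(w)+b(w)+\xi$ and $\mathbb E\xi=0$.

The function $h$ is $(1/\theta)$-strongly convex in the $B$-norm. Its Euclidean smoothness constant is at most $\delta+\rho\delta^2+\nu/\theta\le3/\rho\le1/(2\mu)$. Hence
$$
h(w')-h(u)+\frac1{2\theta}\|w-u\|_B^2\le\langle\nabla h(w),w'-u\rangle+\frac1{4\mu}\|w'-w\|^2.
$$
The projection satisfies
$$
2\mu\langle g,w'-u\rangle\le\|w-u\|^2-\|w'-u\|^2-\|w'-w\|^2 .
$$
We also have $-\langle\xi,w'-w\rangle\le\mu\|\xi\|^2+\|w'-w\|^2/(4\mu)$ and $\mathbb E\langle\xi,w-u\rangle=0$. Combining these facts with Lemma 1 gives
$$
\begin{aligned}
\mathbb Eh(w')-h(u)+\frac{\|w-u\|_B^2}{2\theta}\le{}&\frac{\|w-u\|^2-\mathbb E\|w'-u\|^2}{2\mu}\\
&+\frac1{50}\Big(\theta\tau\sigma^2+\theta\|w-w^o\|_B^2+\frac\alpha\theta\|w-\bar w\|_B^2\Big)\\
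&+\big(2\tau\sigma^2+2^{-9}\|w-w^o\|_B^2\big)^{1/2}\,\mathbb E\|w'-u\|_B.
\end{aligned}\tag{18}
$$
Here we used $\mu=2^{-10}\tau/\theta$ and $\tau\zeta^2\le2^{-10}\nu$.

*Step 2: one epoch.* Let $w^+$ be the output of the epoch. Regard the inner iteration as continuing forever, independently of the stopping time. For every continuous $\varphi$,
$$
\sum_{i\ge0}p(1-p)^i\,\mathbb E\varphi(w_{i+1})=\mathbb E\varphi(w^+),\qquad
\sum_{i\ge0}p(1-p)^i\,\mathbb E\varphi(w_i)=p\varphi(\bar w)+(1-p)\mathbb E\varphi(w^+).
$$
The sums converge because the iterates are bounded.

Sum (18) with these weights and expand $h$. The term $\frac\alpha{2\theta}\mathbb E\|w^+-\bar w\|_B^2$ on the left absorbs the corresponding variance term on the right. Define
$$
K=\frac p\mu I+\frac{1-p}\theta B,\qquad
\Delta=p\|\bar w-w^o\|_B^2+(1-p)\mathbb E\|w^+-w^o\|_B^2.
$$
The quadratic form in $\bar w-u$ on the right has matrix $\frac p\mu I+\frac{\alpha-p}\theta B=K-B$. Since $B/(2\theta)\preceq K\preceq2B/\theta$, we have
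$$
\gamma^2K\preceq B\preceq4\gamma^2K.\tag{19}
$$
Applying Cauchy–Schwarz to the weighted sum of the last line of (18), we obtain
$$
\mathbb E\Big[F(w^+)+\tfrac12\|w^+-u\|_K^2\Big]\le F(u)+\frac{1-\gamma^2}2\|\bar w-u\|_K^2+\mathcal E,\tag{20}
$$
where
$$
\mathcal E=\frac\theta{50}(\tau\sigma^2+\Delta)+\Big[(2\tau\sigma^2+2^{-9}\Delta)\,\mathbb E\|w^+-u\|_B^2\Big]^{1/2}.
$$

*Step 3: momentum.* Set $z_0=\hat w_0$ and $z_{k+1}=\hat w_k+(\hat w_{k+1}-\hat w_k)/\gamma$. Then $\bar w_k=(\hat w_k+\gamma z_k)/(1+\gamma)$ for every $k$. Define
$$
\Psi_k=F(\hat w_k)+\frac{\gamma^2}2\|z_k-w^o\|_K^2.
$$
In epoch $k$, take $u=(1-\gamma)\hat w_k+\gamma w^o$. Then
$$
\hat w_{k+1}-u=\gamma(z_{k+1}-w^o),\qquad
\bar w_k-u=\gamma\,\frac{(z_k-w^o)+\gamma(\hat w_k-w^o)}{1+\gamma}.
$$
The left side of (20) is therefore $\mathbb E\Psi_{k+1}$.

By (19), $F$ is $\gamma^2$-strongly convex in the $K$-norm, so
$$
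F(u)\le(1-\gamma)F(\hat w_k)-\frac{\gamma^3(1-\gamma)}2\|\hat w_k-w^o\|_K^2.
$$
Convexity of the squared norm gives
$$
\frac{1-\gamma^2}2\|\bar w_k-u\|_K^2\le\frac{\gamma^2(1-\gamma)}2\big(\|z_k-w^o\|_K^2+\gamma\|\hat w_k-w^o\|_K^2\big).
$$
Adding the two bounds yields
$$
\mathbb E\Psi_{k+1}\le(1-\gamma)\Psi_k+\mathcal E.\tag{21}
$$

*Step 4: the error term.* By (8) and (19), for every $k$,
$$
\|\hat w_k-w^o\|_B^2\le2F(\hat w_k),\qquad\|z_k-w^o\|_B^2\le8\big(\Psi_k-F(\hat w_k)\big).
$$
Convexity then gives $\|\bar w_k-w^o\|_B^2\le4\Psi_k$. With $\Gamma=\Psi_k+\mathbb E\Psi_{k+1}$, it follows that
$$
\Delta\le2\Gamma,\qquad\mathbb E\|w^+-u\|_B^2\le8\gamma^2\Gamma.
$$
Using $\theta\le\sqrt2\gamma$ and $\sqrt{8xy}\le x/8+16y$, we find
$$
\mathcal E\le\gamma\Big(\tau\sigma^2+\frac\Gamma{16}\Big)+\gamma\Big(\frac\Gamma8+32\tau\sigma^2+\frac\Gamma{16}\Big)=\gamma\Big(\frac\Gamma4+33\tau\sigma^2\Big).
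$$
Substitution into (21) gives
$$
\mathbb E\Psi_{k+1}\le\lambda\Psi_k+(1-\lambda)\,66\tau\sigma^2,\qquad\lambda=\frac{1-3\gamma/4}{1-\gamma/4}\le1-\frac\gamma2.
$$
By (8) and (19), $\Psi_0\le2F(\hat w_0)$. Iterating proves (12). The last claim follows from (8) and $F(0)\le\delta R^2$. ∎

For $\beta=0$ the projection may be omitted. In that case (6) holds globally. Moreover, (18) with $u=w^o$, together with (8), shows that $\mathbb E\|w_i-w^o\|^2$ grows at most linearly in $i$. The sums used in Step 2 therefore still converge.

### C. Proof of Corollary 1

For $X\ge S_0$ we have $N_XX\ge\kappa^2$ and $X\ge\zeta^2/\nu^2$. The tuning (13) has $\tau=2^{-10}/(\nu X)$ and $m=\theta/(\mu\nu)$, so it satisfies (11).

A full gradient is needed only if $X>N$. Each epoch therefore costs $O(N_X)$ expected queries. Also, $N_X/\gamma=\sqrt2\,\Phi(X)$.

Stage $j$ uses $X_j=2^jS_0$ and starts from the output of the previous stage. Denote its quantities by $F_j$, $\tau_j$ and $\gamma_j$. Stage $0$ starts from $0$ and receives half of the budget. By (12), its output satisfies
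$$
\mathbb EF_0\le2\delta R^2e^{-cT/\Phi(S_0)}+66\tau_0\sigma^2.
$$
Stage $j\ge1$ runs for $\lceil6/\gamma_j\rceil$ epochs. It costs $O(\Phi(X_j))$, and the factor multiplying $F(\hat w_0)$ in (12) is at most $1/4$. Since $F_j\le F_{j-1}$ pointwise and $\tau_{j-1}=2\tau_j$, induction shows that the output of stage $j$ satisfies
$$
\mathbb EF_j\le2\delta R^2e^{-cT/\Phi(S_0)}+132\tau_j\sigma^2.
$$

We have $2^{1/4}\le\Phi(2X)/\Phi(X)\le2$, so the stage costs grow geometrically. The remaining budget thus reaches a stage with $\Phi(X_j)\ge cT$, that is, $X_j\ge c\max\{T,T^4/N^3\}$. Together with (8), this proves (14), and (15) follows.

It remains to implement the two products with $A_n$ in (7) when $A_n=\nabla^2Q_n(0)$. Replace $A_nv$ by $(\nabla Q_n(tv)-\nabla Q_n(0))/t$. This is exact for quadratics, and in general its error is at most $\beta t\|v\|^2/2$.

All vectors in the algorithm are bounded in terms of the class parameters, and every update is Lipschitz. For fixed epoch lengths, the output therefore converges to the exact output as $t\to0$, uniformly over problems and indices. The outputs lie in a fixed ball, and the law of the epoch lengths does not depend on the problem. A sufficiently small $t$ thus changes (14) by at most a constant factor. ∎

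### D. Proof of Corollary 2

Use (15) to reach mean-square error $r^2/64$. By Markov's inequality, the output is within distance $r$ of $w^o$ with probability at least $63/64$.

Restart with this output as the origin and with radius $r$. For the restarted problem $\zeta^2/\nu^2\le9\kappa$, so $S_0\le10(\kappa+\kappa^2/N)$. Apply (15) with target $\epsilon/64$, and use Markov's inequality again. The stated cost follows from (3) and $\epsilon\le r^2$. ∎

### E. Proof of Theorem 2

The upper bound in (16) follows from (4) and (15). Statement (17) follows from (15) and the lower bound in (16), which we now prove.

A *base problem* consists of quadratics $f_n(v)=\frac12v^\top H_nv-y_n^\top v$ on $\mathbb R^D$ whose average has a unique minimizer $v^o$. For an index sequence $n_1,n_2,\dots$, define the subspaces
$$
E_0=\{0\},\qquad E_t=E_{t-1}+H_{n_t}E_{t-1}+\operatorname{span}\{y_{n_t}\}.
$$
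Call the problem *$(T,\eta)$-hard* if $\operatorname{dist}(v^o,E_t)\ge\eta\|v^o\|$ for every index sequence and every $t\le T$.

**Lemma 2 (Reduction to arbitrary algorithms).** Consider a $(T,\eta)$-hard base problem with $r=\|v^o\|$. There is a random quadratic problem with the following properties.

- It has the same Hessian eigenvalues and the same gradient norms at the optimum, and it satisfies $\|w^o\|=r$ and $Q_n(0)=0$.
- Every algorithm with at most $T/4$ expected queries has mean-square error at least $8\eta^2r^2/25$ on it.

The error bound persists if the losses are altered within distance $4\eta r/5$ of $w^o$ without changing $J$.

*Proof.* Put $t_*=\lfloor T\rfloor+1$ and $L=12t_*D$. On matrices $W\in\mathbb R^{D\times L}$ with the Frobenius norm, define
$$
\hat f_n(W)=\tfrac12\operatorname{tr}(W^\top H_nW)-y_n^\top We_1.
$$
The gradient is $H_nW-y_ne_1^\top$, and the average is minimized at $v^oe_1^\top$. Let $U:\mathbb R^{DL}\to\mathbb R^{D\times L}$ be a uniformly random linear isometry, and set $Q_n(w)=\hat f_n(Uw)$.

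Fix the algorithm's random seed and reveal $U$ gradually. Suppose $U$ has been revealed on a subspace $\mathcal Y$ containing all earlier queries and returned gradients. Conditionally, its restriction to $\mathcal Y^\perp$ is a uniform isometry onto $(U\mathcal Y)^\perp$.

If the next point $w_t$ has a component in $\mathcal Y^\perp$, the image of that component has a uniform direction in $(U\mathcal Y)^\perp$. Generate this direction by projecting a new standard Gaussian matrix $G_t$, and enlarge $\mathcal Y$. Then reveal the preimage of $\nabla\hat f_{n_t}(Uw_t)$ and enlarge $\mathcal Y$ again. Both operations preserve conditional uniformity. Function values are determined by what has already been revealed.

It follows that $Uw_t$ lies in the span of $G_1,\dots,G_t$ and the earlier gradients of the $\hat f_n$. The same holds for the output, which we treat as one more point.

Let $\mathcal Z\subset\mathbb R^L$ be the span of all rows of $G_1,\dots,G_{t_*}$. The set of matrices with rows in $\mathcal Z$ is closed under left multiplication. By induction, for $t\le t_*$,
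$$
Uw_t=v_te_1^\top+W_t,\qquad v_t\in E_{t-1},\quad\text{all rows of }W_t\text{ in }\mathcal Z.
$$
Let $e'$ be the projection of $e_1$ onto $\mathcal Z^\perp$. Then $(Uw_t-v^oe_1^\top)e'=(v_t-v^o)\|e'\|^2$, so
$$
\|w_t-w^o\|\ge\eta r\|e'\|.
$$
Since $\mathbb E(1-\|e'\|^2)=t_*D/L=1/12$, Markov's inequality gives $\|e'\|>4/5$ with probability at least $3/4$.

On this event, the first $t_*$ points are all farther than $4\eta r/5$ from $w^o$. Altering the losses within that distance therefore changes none of these points or their answers. With probability at least $3/4$, the algorithm makes at most $T$ queries. Both events hold together with probability at least $1/2$, which proves the lemma. ∎

**Three base problems.** We construct problems with $q\le N$ losses. To obtain $N$ losses, repeat each one $\lfloor N/q\rfloor$ times, multiply it by $N/(q\lfloor N/q\rfloor)\le2$, and add zero losses. This preserves the average and the hardness. We then rescale so that the strong convexity bound is $\nu$ and $\|v^o\|$ has a chosen value $r$.

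For an integer $k\ge1$, put $\omega=1-1/(2k)$, so that $\omega^{2k}\ge1/4$. For any integer $j\ge1$ and all sufficiently large $\ell$,
$$
\sum_{i=kj}^{\ell-1}\omega^{2i}\ge\frac{4^{-j}}2\sum_{i=0}^{\ell-1}\omega^{2i}.\tag{22}
$$

*(a) Blocks.* Take $q$ blocks, each with coordinates $0,\dots,\ell-1$. Let $Z$ be the shift $e_i\mapsto e_{i+1}$, with $Ze_{\ell-1}=0$. On block $n$, set
$$
H_n=(I-\omega Z)^\top(I-\omega Z),\qquad y_n=e_0,
$$
and let both vanish on the other blocks. Then $\|H_n\|\le4$, and the average Hessian is at least $I/(4qk^2)$. The minimizer equals $(\omega^i)_i$ in each block, and every gradient vanishes there.

After $t$ occurrences of index $n$, only the first $t$ coordinates of block $n$ can be nonzero. In a sequence of length at most $qkj/2$, at least half of the indices occur at most $kj$ times. By (22), the problem is $(qkj/2,\,2^{-j-1})$-hard. After padding and rescaling, its smoothness is at most $32qk^2\nu$ and its noise is zero.

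*(b) Tree.* Index the coordinates by words over $\{1,\dots,q\}$ of length less than $\ell$. Let $Z_n$ append the letter $n$, and let it annihilate words of maximal length. Put $Z=q^{-1/2}\sum_nZ_n$. The $Z_n$ have orthogonal ranges, so $Z^\top Z$ is the coordinate projection onto words of nonmaximal length. Define
$$
H_n=I+\omega^2Z^\top Z-\omega\sqrt q\,(Z_n+Z_n^\top),\qquad y_n=e_\emptyset.
$$
Then $\|H_n\|\le4\sqrt q$, and the average Hessian is $(I-\omega Z)^\top(I-\omega Z)\succeq I/(4k^2)$. The minimizer is $v^o=\sum_i\omega^iZ^ie_\emptyset$. It spreads squared mass $\omega^{2i}$ uniformly over the $q^i$ words of length $i$.

By induction, $E_t$ is supported on words that are subsequences of $n_1\cdots n_t$. If $t\le qk/6$ and $i\ge k$, the fraction of words of length $i$ with this property is at most
$$
\binom ti q^{-i}\le\Big(\frac{et}{iq}\Big)^i\le\frac12.
$$
By (22) with $j=1$, the problem is $(qk/6,\,1/4)$-hard. After padding and rescaling, its smoothness is at most
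$$
\delta'=32\sqrt q\,k^2\nu,
$$
and every gradient at the optimum has norm at most $2\delta'r$.

*(c) Means.* On $\mathbb R^q$, take $H_n=I$ and $y_n=e_n$. Then $v^o=q^{-1}\sum_ne_n$, and the problem is $(q/2,\,1/4)$-hard. After padding and rescaling, its smoothness is at most $2\nu$ and its noise variance is at most $2q\nu^2r^2$.

**Four lower bounds.** We now apply Lemma 2 to these problems.

*1. Conditioning.* Use (a) with $r=R$ and
$$
q=\min\{N,\lfloor\kappa/32\rfloor\},\qquad k=\big\lfloor\sqrt{\kappa/(32q)}\big\rfloor,\qquad j=\big\lfloor\log_4\big(R^2/(16\epsilon)\big)\big\rfloor\ge1.
$$
The error bound in Lemma 2 is $\frac2{25}4^{-j}R^2>\epsilon$. Hence
$$
T^o\ge c\min\{\kappa,\sqrt{N\kappa}\}\log(R^2/\epsilon).\tag{23}
$$
In particular $T^o\ge c$. When proving a bound $T^o\ge c\,\Phi(X)$ below, we may therefore assume that $X$ exceeds a large constant.

The remaining bounds have $\eta=1/4$ and $r\ge8\sqrt\epsilon$, so the error in Lemma 2 is at least $r^2/50>\epsilon$. We also use the following fact: for every $X\ge1$, there are integers $1\le q\le N$ and $k\ge1$ with
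$$
qk^4\le X,\qquad qk\ge\Phi(X)/2.\tag{24}
$$
Indeed, take $(q,k)=(\lfloor X\rfloor,1)$ if $X\le N$, and $(N,\lfloor(X/N)^{1/4}\rfloor)$ otherwise.

*2. Multiplicative noise.* Use (b) with $r=8\sqrt\epsilon$. The problem is admissible if $\delta'\le\delta$ and $2\delta'r\le\sigma$. Both conditions hold when $qk^4\le c\min\{s,\kappa^2\}$. By (24),
$$
T^o\ge c\,\Phi(\min\{s,\kappa^2\}).\tag{25}
$$

*3. Additive noise.* Use (c) with $r=8\sqrt\epsilon$ and $q=\min\{N,\lfloor s/128\rfloor\}$. This gives
$$
T^o\ge c\min\{s,N\}.\tag{26}
$$

*4. Varying Hessians.* Use (b) with $r=R$, and let $Q_n$ be the losses supplied by Lemma 2. Fix a smooth function $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/100]$ and $1$ on $[1/25,\infty)$. Set
$$
\widetilde Q_n(w)=J(w)+\psi\Big(\frac{\|w-w^o\|^2}{R^2}\Big)\big(Q_n(w)-J(w)\big).
$$
These losses have average $J$ and zero gradients at $w^o$. They differ from $Q_n$ only within distance $R/5$ of $w^o$, as Lemma 2 permits.

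On the ball $\|w-w^o\|\le R$, the quadratic $Q_n-J$ has Hessian norm at most $2\delta'$ and gradient norm at most $4\delta'R$. It vanishes at $0$, so its absolute value on this ball is at most $8\delta'R^2$. For $i\le3$, the $i$-th derivative of the cutoff has operator norm at most $C/R^i$, in every dimension. The product rule gives
$$
\|\nabla^2\widetilde Q_n\|\le C\delta',\qquad\|\nabla^3\widetilde Q_n\|\le C\delta'/R
$$
everywhere. The modified problem is thus admissible when $qk^4\le c\zeta^2/\nu^2$. By (24),
$$
T^o\ge c\,\Phi(\zeta^2/\nu^2).\tag{27}
$$

**Combining the bounds.** By (3), $\Lambda\asymp\Phi(\min\{S,N+\kappa^2\})$. Furthermore,
$$
\min\{S,N+\kappa^2\}\le\Big(\kappa+\frac{\kappa^2}N\Big)+\min\{s,\kappa^2\}+\min\{s,N\}+\frac{\zeta^2}{\nu^2}.
$$
Subadditivity of $\Phi$, together with (23) and (25)–(27), proves the lower bound in (16). ∎

### F. Proof of Theorem 3

Choose numbers $\xi_n=\pm\delta/2$ with sum zero, setting one of them to $0$ if $N$ is odd. Their mean square $v$ is at least $\delta^2/6$. For $a\in[\nu,\delta/2]$, the losses
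$$
Q_n(w)=\tfrac12(a+\xi_n)(w-R)^2
$$
are admissible with $\sigma=\beta=0$.

Let $T$ be twice the expected cost. Condition on the event that the schedule costs at most $T$. This event has probability at least $1/2$, so the conditional mean-square error is at most $\eta^2R^2$, where $\eta=\sqrt{2\epsilon}/R$.

Fix such a schedule, with $t\le T$ sampling rounds, and write $a_i=a+\xi_{n_i}$. By induction over the rounds,
$$
\hat w-R=-R\,P(a;a_1,\dots,a_t),
$$
where $P$ is a polynomial determined by the schedule. It is affine in each $a_i$, has degree at most $T/N$ in its first argument, and satisfies $P(0;0,\dots,0)=1$.

Every affine function $\varphi$ satisfies $\mathbb E[\varphi(a+\xi_n)(1-a\xi_n/v)]=\varphi(0)$. Independence of the indices therefore gives
$$
P(a;0,\dots,0)=\mathbb E\Big[P(a;a_1,\dots,a_t)\prod_{i=1}^t\big(1-a\xi_{n_i}/v\big)\Big].
$$
The product has second moment $(1+a^2/v)^t$. Average over the schedule and apply Cauchy–Schwarz. We obtain a polynomial $\pi$ of degree at most $T/N$ with
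$$
\pi(0)=1,\qquad|\pi(a)|\le\eta\,e^{3Ta^2/\delta^2}\quad\text{for }a\in[\nu,\delta/2].\tag{28}
$$

Put $N'=\min\{N,\kappa^2/16\}$. If $T<N'$, then $\pi\equiv1$, and (28) at $a=\nu$ gives $T\ge\frac13\kappa^2\log(1/\eta)$.

Otherwise, set $k=\lceil T/N'\rceil\le2T/N'$ and $\bar a=\delta/(2\sqrt{N'})\in[2\nu,\delta/2]$. The polynomial $\pi(a)(1-a^2/\bar a^2)^k$ has degree at most $3k$ and equals $1$ at $0$. By (28), its absolute value on $[\nu,\bar a]$ is at most $\eta$. The extremal property of Chebyshev polynomials yields
$$
1\le\eta\Big(\frac{\sqrt{\bar a}+\sqrt\nu}{\sqrt{\bar a}-\sqrt\nu}\Big)^{3k}\le\eta\,e^{12k\sqrt{\nu/\bar a}}.
$$
Thus $T\ge c\,(N')^{3/4}\sqrt\kappa\log(1/\eta)$. Since $\log(1/\eta)\ge c\log(R^2/\epsilon)$, both cases give the theorem. ∎

## V. Examples

The table evaluates the theorems for quadratic losses, omitting constants and logarithms. The entries are analytical values, not simulation results.

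| $N$ | $s$ | SGD | Best linear fresh-sample method | Minimax, attained by (7) | $1-\alpha$ |
|---|---|---|---|---|---|
| $\kappa^2$ | $\le\kappa$ | $\kappa^2$ | $\kappa^2$ | $\kappa$ | $1$ |
| $\kappa$ | $\kappa^{3/2}$ | $\kappa^2$ | $\kappa^{5/4}$ | $\kappa^{9/8}$ | $\kappa^{-1/4}$ |
| $\kappa$ | $\kappa^2$ | $\kappa^2$ | $\kappa^{5/4}$ | $\kappa^{5/4}$ | $\kappa^{-1/2}$ |

In the first row, the penalty saves a factor $\kappa$ without any full gradient. In the second, a fractional coefficient gives a polynomial gain over both SGD and accelerated SVRG. In the third, the noise is large enough that no algorithm has such a gain.

## VI. Conclusion

We determined the noise-dependent query complexity of strongly convex sums of smooth losses, up to one logarithmic factor, for every degree of Hessian smoothness. For nonconvex losses with slowly varying Hessians, there is a range of noise levels in which both SGD and accelerated SVRG are polynomially suboptimal. A noise-penalized form of $\alpha$-SVRG is optimal in that range, whereas no predetermined tuning of (2) is.

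The constants in the algorithm were not optimized, and we make no claim about its practical performance. Removing the logarithmic gap outside the range of (17) and extending the method to nonconvex risks remain open.

## References

[1] Y. Yin, Z. Xu, Z. Li, T. Darrell, and Z. Liu, "A coefficient makes SVRG effective," arXiv:2311.05589, 2023.

[2] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," in *NeurIPS*, 2013.

[3] S. Xiao, S. Park, and S. Vlaski, "Convergence analysis of alpha-SVRG under strong convexity," arXiv:2503.12454, 2025.

[4] L. Lei and M. I. Jordan, "Less than a single pass: Stochastically controlled stochastic gradient," in *AISTATS*, 2017.

[5] B. Woodworth and N. Srebro, "An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning," in *NeurIPS*, 2021.

[6] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," *J. Mach. Learn. Res.*, vol. 18, 2018.

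[7] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *NeurIPS*, 2016.

[8] G. Lan and Y. Zhou, "An optimal randomized incremental gradient method," *Math. Program.*, vol. 171, 2018.

[9] L. Jiang and A. Pananjady, "Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation?" arXiv:2603.25657, 2026.

[10] Z. Allen-Zhu, "Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization," arXiv:1802.03866, 2018.

[11] D. Zhou and Q. Gu, "Lower bounds for smooth nonconvex finite-sum optimization," in *ICML*, 2019.

[12] Y. Peng, Z. Tang, and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045, 2026.

[13] Q. Zhou, "Near-optimal complexity of finding approximate local minima of nonconvex finite sums," arXiv:2611.05807, 2026.

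[14] P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur, "Sharpness-aware minimization for efficiently improving generalization," in *ICLR*, 2021.

[15] M. Andriushchenko and N. Flammarion, "Towards understanding sharpness-aware minimization," in *ICML*, 2022.

[16] L. Baird, "Residual algorithms: Reinforcement learning with function approximation," in *ICML*, 1995.

[17] D. Oikonomou and N. Loizou, "Sharpness-aware minimization: General analysis and improved rates," arXiv:2503.02225, 2025.

[18] H. Lin, J. Mairal, and Z. Harchaoui, "A universal catalyst for first-order optimization," in *NeurIPS*, 2015.

[19] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[20] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," in *FOCS*, 2023.

[21] Y. Arjevani and O. Shamir, "Dimension-free iteration complexity of finite sum optimization problems," in *NeurIPS*, 2016.
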